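# Local merging of acyclic preference systems in P2P networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gai et al. merge acyclic preference systems by converting them into symmetric marks, a computation that involves the whole network. We ask which merging rules work when each peer uses only its own marks. Every peer may apply its own arbitrary function, subject to the Pareto condition.

On a 2-connected acceptance graph, such a rule preserves acyclicity only if, outside a null set of ties, all peers sort their mark vectors by one common order. This order is a weighted sum if the rule must handle all sums of global and symmetric marks. It is a single criterion if the rule sees only preference lists. On the complete graph with quota $b$ and at least $9b$ peers, merely guaranteeing a stable configuration forces the same conclusions, with exactly two exceptions: a peer may reorder its first $b$ choices and, if $b=1$ and the number of peers is even, demote one neighbor to the last place.

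Two further results concern lists. On random symmetric instances of the complete graph, anonymous local rules that stay away from each criterion and its reverse create a cycle with high probability. On $(4k-2)$-connected graphs, deterministic Pareto merging that preserves acyclicity and treats $k$ criteria alike takes a number of rounds proportional to the diameter.

**Keywords:** P2P, $b$-matching, acyclic preferences, social choice, locality

## 1 Introduction

*Motivation.* A peer usually judges its neighbors on several criteria, such as latency, bandwidth and content, but it needs a single preference list. If the merged lists are acyclic, the network converges to a unique stable configuration [2].

Gai, Lebedev, Mathieu, de Montgolfier, Reynier and Viennot [1] offer two safe ways to merge. Global and symmetric marks can be combined linearly. Other acyclic systems are first converted into symmetric marks, by removing loving pairs one after another across the network.

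A client would rather do something simpler, like adding its ranks, normalizing its marks, or adapting the weights to what it observes. Which of these local recipes are safe? To our knowledge the question has not been studied.

*Previous work.* Besides the two methods above, [1] gives two acyclic matrices whose sum has a cycle. Acyclic systems have since been studied as globally ranked pairs [3], as concordant ranking systems [4], and with random marks [5]. The merging in [6] is a different operation, which glues systems on overlapping sets of objects.

The closest results belong to social choice. They are Arrow's theorem [7], its versions for numerical marks by d'Aspremont and Gevers [8] and Roberts [9], and its quantitative versions by Kalai [10] and Mossel [11]. All of them assume *independence*: the comparison of two alternatives ignores the other alternatives. Ranks and normalized marks violate independence, and we do not assume it. Our Lemmas 1 and 2 adapt the classical arguments of [7, 9], and the passage from invariance to weighted sums in Theorem 3 is due to [8, 9].

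Pycia [12] and Gopalakrishnan, Marden and Wierman [13] characterize the sharing rules that always yield a stable outcome, in coalition formation and in cost sharing respectively. Our Theorem 2 is in their spirit.

*Contribution.* We characterize, up to ties, the local Pareto rules that preserve acyclicity on 2-connected graphs. We do the same for those that guarantee a stable configuration on complete graphs with a common quota $b\le n/9$. In these settings, the linear combinations of [1] are essentially the only safe rules for the marks they cover, and lists admit no real merging. We then show that neither random inputs (for anonymous rules) nor short-range communication (for impartial rules on well-connected graphs) removes the obstacle for lists.

*Roadmap.* Section 2 sets up the model. Sections 3 and 4 treat acyclicity and stability for symmetric marks. Section 5 deduces the results for composite marks and lists. Section 6 deals with random instances and communication, and Sections 7 and 8 discuss the results.

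## 2 Definitions and general modeling assumptions

*Instances.* The acceptance graph $G$ is a simple graph on $n\ge3$ peers. An instance gives each peer a strict ranking of its neighbors. It is *acyclic* if there is no cycle of $G$ along which every peer prefers its successor to its predecessor.

*Stability.* With quota $b$, a configuration is a subgraph of maximum degree at most $b$. An edge outside it is *blocking* if each end has a free slot or prefers the other end to its worst partner. A configuration without blocking edges is *stable*. Every acyclic instance has one [2].

*Marks.* There are $k\ge2$ criteria, each given by a real mark matrix. Lower marks are better and ties are allowed. A matrix is *composite* if it has the form $s(p,q)+v(q)$ with $s$ symmetric. These are the linear combinations of global and symmetric marks considered in [1], and they include complementary marks. A matrix is *acyclic* if its strict comparisons contain no preference cycle.

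We write $m(p,q)\in\mathbb R^k$ for the vector of marks that $p$ gives to $q$. For vectors, $x\ll y$ means $x_j<y_j$ for all $j$. For a real number $t$, the vector $x+t$ is obtained by adding $t$ to every coordinate.

*Local rules.* The *view* of $p$ is the family of vectors $m(p,q)$, indexed by its neighbors. A *local rule* gives each peer a function from views to strict lists. No regularity is assumed, and the functions may differ between peers. The rule is *Pareto* if $p$ prefers $q$ to $r$ whenever $m(p,q)\ll m(p,r)$.

A *list rule* receives only the $k$ lists of the peer. It is Pareto if it respects every comparison on which they all agree. We fix once and for all a *default order* of the edges, used to break ties.

*Scales.* A *scale* is a strict partial order $\prec$ on $\mathbb R^k$ that is open as a subset of $\mathbb R^k\times\mathbb R^k$, contains $\ll$, and satisfies
$$x\ll x'\ \text{ and }\ y\ll y'\quad\Longrightarrow\quad x\prec y'\ \text{ or }\ y\prec x'.\tag{1}$$
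Comparing sums, or comparing maxima, gives a scale. A peer $p$ *follows* $\prec$ if it prefers $q$ to $r$ whenever $m(p,q)\prec m(p,r)$. We use two facts.

- **A scale compares almost every pair.** By (1), each line $t\mapsto(x+t,y-t)$ contains at most one incomparable pair. So incomparable pairs form a closed null set, and a scale determines the list for almost every view.
- **Two distinct scales order some pair in opposite ways.** Suppose $x\prec y$ holds and $x\prec' y$ fails. For small $\varepsilon>0$ we have $x+\varepsilon\prec y-\varepsilon$, while (1) gives $y-\varepsilon\prec' x+\varepsilon$.

## 3 Rules that preserve acyclicity

We begin with the weakest requirement: the rule only has to work on symmetric marks.

**Theorem 1.** *Let $G$ be 2-connected. If a local Pareto rule gives an acyclic instance whenever the $k$ matrices are symmetric, then all peers follow one common scale. Conversely, every scale is followed by such a rule.*

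For the converse, extend the scale to a total order of $\mathbb R^k$ and separate equal vectors by the default order. All lists then come from one total order of the edges, so they are acyclic.

For the direct statement, we first isolate what can be learned from the comparison of two neighbors. We then propagate it along cycles.

A *test* is a relation $R$ on $\mathbb R^k$, together with a relation $\bar R$ called its reverse, such that:

- for all $x,y$, we have $xRy$ or $y\bar Rx$;
- $x\ll y$ implies both $xRy$ and $x\bar Ry$.

The reverse of $\bar R$ is $R$. Write $x\prec_R y$ if $x'Ry'$ for some $x'\gg x$ and $y'\ll y$. This relation is open and contains $\ll$.

A sequence of tests $(R_1,\dots,R_\ell)$ is *linked* if there is no chain $x_0R_1x_1\cdots R_\ell x_\ell$ with $x_\ell\ll x_0$, and no such chain for $(\bar R_\ell,\dots,\bar R_1)$.

**Lemma 1.** *If $(R,S)$ is linked, then ${\prec_R}={\prec_{\bar S}}$ and ${\prec_S}={\prec_{\bar R}}$.*

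*Proof.* If $xRy$ and $z\ll x$, then $ySz$ fails, so $z\bar Sy$. Hence ${\prec_R}\subseteq{\prec_{\bar S}}$. If $ySz$ and $z\ll x$, then $xRy$ fails, so $y\bar Rx$. Hence ${\prec_S}\subseteq{\prec_{\bar R}}$. The linked pair $(\bar S,\bar R)$ gives the opposite inclusions. ∎

**Lemma 2.** *Suppose that $(R,S,T)$ is linked, or that there is no closed chain $xRySzTx$ or $x\bar Ty\bar Sz\bar Rx$. Then the three tests and their reverses all define the same relation $\prec$, which is a scale. For each of these six tests $Q$, if $x\prec y$ then $xQy$ holds and $yQx$ fails.*

*Proof.* We first reduce the second case to the first. Without closed chains, $(S,T)$ is linked, because $z\ll x$ implies $zRx$ and $z\bar Rx$. Suppose $wRxSyTz$ with $z\ll w$, and choose $z\ll w'\ll w$. Then $w'Sy$ fails, so $y\bar Sw'$. Therefore $w\bar Ty$ fails, so $yTw$, which closes a chain. The reversed triple is handled in the same way.

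So let $(R,S,T)$ be linked. Adding a small $\ll$ step at one end of a chain shows that $(R,S)$ and $(S,T)$ are linked. By Lemma 1,
$${\prec_R}={\prec_{\bar S}}={\prec_T},\qquad {\prec_{\bar R}}={\prec_S}={\prec_{\bar T}}.$$
If $wRx$, $x\ll y$ and $z\ll w$, then $yTz$ fails, so $z\bar Ty$. Thus ${\prec_R}\subseteq{\prec_{\bar T}}$, and the reversed triple gives equality. Call the common relation $\prec$.

If $x\prec y$ and $y\prec x$, there are $x'Ry'$ and $y''Tx''$ with $y'\ll y\ll y''$ and $x''\ll x\ll x'$. Together with $y'Sy''$, they form a forbidden chain. So $\prec$ is asymmetric.

Let $x\prec y$, so that $x+\varepsilon\prec y-\varepsilon$ for some $\varepsilon>0$. The relation $yQx$ would give $y-\varepsilon\prec x+\varepsilon$. It therefore fails for all six tests, and consequently $xQy$ holds for all six.

Let $x\prec y\prec z$. By openness and the previous paragraph, $x'RySz'$ for some $x'\gg x$ and $z'\ll z$. Choose $x\ll x''\ll x'$. Then $z'Tx''$ fails, so $x''\bar Tz'$, and $x\prec z$.

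Finally, (1) follows by applying "$uRv$ or $v\bar Ru$" to vectors with $x\ll u\ll x'$ and $y\ll v\ll y'$. ∎

A *corner* is a path $(q,p,r)$ of $G$. It defines a test: $xRy$ if *some* view of $p$ with $m(p,q)=x$ and $m(p,r)=y$ makes $p$ prefer $q$ to $r$. The reverse is the test of $(r,p,q)$.

**Lemma 3.** *Under the hypothesis of Theorem 1, two consecutive corners of a cycle are linked. Three consecutive corners, centered at $q,p,r$, satisfy the hypothesis of Lemma 2 if the cycle is a triangle or if $q$ and $r$ are not adjacent.*

*Proof.* Take a forbidden chain, and a view witnessing each of its steps. The only edges joining two of the peers involved are edges of the cycle, and on those the views agree. So the views are part of a symmetric assignment of marks.

A closed chain on a triangle is already a preference cycle. Otherwise, the last vector of the chain is $\ll$ the first. Give the remaining edges of the cycle vectors that increase strictly from the last to the first. By the Pareto condition, the remaining peers complete a preference cycle, whatever their other marks are. ∎

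*Proof of Theorem 1.* Every corner $(q,p,r)$ lies on a cycle, since $G-p$ is connected. If $q$ and $r$ are adjacent, we choose the triangle. By Lemmas 2 and 3, the corner and its reverse define the same scale, and $p$ follows it when comparing $q$ and $r$. By Lemmas 1 and 3, this scale is constant along every cycle.

Now take three neighbors of $p$, and a minimal subtree of $G-p$ containing them. With the three edges at $p$, it forms three internally disjoint paths from $p$ to another peer. At least two of these paths have an interior corner, so the three cycles that they form have the same scale. Hence all corners at $p$ have the same scale. Adjacent peers lie on a common cycle and $G$ is connected, so there is only one scale. ∎

## 4 Rules that guarantee a stable configuration

Many cyclic instances have a stable configuration, so one could hope for many more rules by asking only for stability. We determine exactly what is gained.

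Let $G$ be complete, with a common quota $b\ge1$. The *even case* is the case where $b=1$ and $n$ is even. A pair of neighbors is *significant* in a list if the worse of the two is not among the first $b$ entries and, in the even case, is not the last entry.

**Theorem 2.** *Let $G$ be complete and $n\ge9b$. Suppose that a local Pareto rule gives an instance with a stable configuration whenever the $k$ matrices are symmetric. Then all peers follow one common scale on the significant pairs of their lists.*

*Thus, for almost every view, the list is the one sorted by that scale, up to a permutation of its first $b$ entries or, in the even case, the move of one entry to the end. Conversely, these changes, applied to any acyclic instance on $G$, leave an instance with a stable configuration.*

The proof embeds a cyclic triangle in an instance without a stable configuration, as in the roommates example of Gale and Shapley [14].

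Let $p$ be a peer of a triangle, and $Y$ a set of $b-1$ peers outside it. A *standard view* of $p$, with set $Y$ and level $M$, gives the vector $(-M,\dots,-M)$ to the members of $Y$. It gives $(M,\dots,M)$ to all other peers outside the triangle. The two vectors inside the triangle are arbitrary.

**Lemma 4.** *Let $p_1p_2p_3$ be a triangle, and let $Y_1,Y_2,Y_3$ be disjoint sets of $b-1$ other peers. Consider views of $p_1,p_2,p_3$ that agree on the triangle and make each $p_i$ prefer $p_{i+1}$ to $p_{i-1}$. Assume that:*

- *$p_1$ ranks all of $Y_1$ before $p_3$ and, in the even case, does not rank $p_3$ last;*
- *the views of $p_2$ and $p_3$ are standard, with sets $Y_2$ and $Y_3$, and their levels exceed the absolute values of all marks at $p_1$ and on the triangle.*

*Then these views extend to symmetric marks whose merged instance has no stable configuration.*

*Proof.* Call the other $n-3$ peers outsiders. We build a graph $H$ on them, with degree $b-1$ on $Y_1\cup Y_2\cup Y_3$ and degree $b$ elsewhere. These degrees add up to $bn-6b+3$. If this is odd, we lower by one the degree of one outsider $o$. We take $o\in Y_1$ if $b\ge2$. If $b=1$, we take for $o$ a peer that $p_1$ ranks after $p_3$.

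Such a graph exists. First join $o$, if present, to the required number of outsiders of prescribed degree $b$. The remaining demands lie in $\{b-1,b\}$, have an even sum, and concern more than $b$ vertices. Among graphs with the corresponding number of edges, one that minimizes the sum of squared degrees has degrees differing by at most one. After relabeling, it meets the demands.

Let $M'$ exceed the absolute values of all marks so far. For all criteria, give the mark $-M'$ to the edges of $H$, and $M'$ to the other edges between outsiders. Suppose that $C$ is a stable configuration.

An edge that is among the first $b$ choices of both its ends belongs to $C$. So $H\subseteq C$, by the Pareto condition. Each member of $Y_i$ ranks $p_i$ immediately after its neighbors in $H$, hence among its first $b$ choices. It follows that $C$ joins $p_2$ to all of $Y_2$, and $p_3$ to all of $Y_3$.

If $b\ge2$, the only possible partners of $p_1$ are now the $b+1$ peers of $Y_1\cup\{p_2,p_3\}$, of which $p_3$ is the worst. A missing edge between $p_1$ and $Y_1$ would block, so all these edges are in $C$.

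After these edges, each $p_i$ has one slot left, and $o$ is the only outsider that can have one. If $o$ fills the last slot of $p_i$, then $p_i$ ranks it after both of its neighbors in the triangle. As $C$ contains at most one edge of the triangle, some $p_i$ has no partner in the triangle, and would accept $p_{i-1}$. Moreover $p_{i-1}$ prefers $p_i$ to any possible occupant of its own last slot. This edge is blocking, a contradiction. ∎

*Proof of Theorem 2.* Fix a triangle $\Delta$ and disjoint sets $Y_1,Y_2,Y_3$. For each corner $(q,p,r)$ of $\Delta$, define a test as follows: $xRy$ if, for arbitrarily large levels, the standard view with $m(p,q)=x$ and $m(p,r)=y$ makes $p$ prefer $q$ to $r$.

A closed chain would contradict Lemma 4, where we choose a large level for $p_1$ first and larger ones for $p_2,p_3$ afterwards. So Lemma 2 gives a scale $\prec_\Delta$.

This scale does not depend on the sets $Y_i$. Indeed, changing one set leaves two tests unchanged. Since $n\ge 9b$, we can pass between any two choices, one set at a time, through a third choice disjoint from both.

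Next, take an arbitrary view of a peer $p_1$. Suppose that $p_1$ prefers $p_2$ to $p_3$, that this pair is significant, and that $m(p_1,p_3)\prec_\Delta m(p_1,p_2)$, where $\Delta=p_1p_2p_3$. Significance provides a set $Y_1$ as in Lemma 4, and we choose $Y_2,Y_3$ disjoint from it. Put
$$m(p_2,p_3)=m(p_1,p_3)+\varepsilon,$$
with $\varepsilon>0$ so small that this vector is still $\prec_\Delta m(p_1,p_2)$. Then $p_3$ prefers $p_1$ to $p_2$ by the Pareto condition. By Lemma 2, $p_2$ prefers $p_3$ to $p_1$ for arbitrarily large levels. This contradicts Lemma 4. So on every significant pair, a peer follows the scale of the corresponding triangle.

Let $\Delta=pqr$ and $\Delta'=pq'r'$ share exactly one peer. If their scales differ, there are $x,y$ and $\varepsilon>0$ with $x\prec_\Delta y$ and $y+\varepsilon\prec_{\Delta'}x-\varepsilon$. Let $p$ give the vectors $x,\ y,\ y+\varepsilon,\ x-\varepsilon$ to $q,r,q',r'$. Make $b-1$ other neighbors better than these four on all criteria, and all the rest worse. Every pair among the four is then significant. So $p$ prefers $q$ to $r$, $r$ to $q'$, $q'$ to $r'$ and $r'$ to $q$, which is impossible. Any two triangles are connected by such overlaps, so the scale is common to all.

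It remains to prove the converse. Permuting the first $b$ entries of a list does not change which of $b+1$ given neighbors is the worst. It therefore does not change the stable configurations.

In the even case, let $z(p)$ be the last entry of the new list of $p$, and delete all the edges $\{p,z(p)\}$. What remains is a restriction of the acyclic instance, so it has a stable matching. Any two unmatched peers are joined by a deleted edge, so their number $u$ satisfies $\binom u2\le u$. As $u$ is even, it is $0$ or $2$. If $u=2$, match these two peers together. No remaining edge starts to block. No edge $\{p,z(p)\}$ blocks either, since every $p$ now has a partner at least as good as $z(p)$. ∎

## 5 Composite marks and preference lists

With symmetric marks, any common scale will do. Larger classes of inputs leave far less choice. We treat the two previous settings together.

- In the first, $G$ is 2-connected, a rule is *safe* if its output is acyclic, and all pairs count as significant.
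- In the second, $G$ is complete, $n\ge9b$, and a rule is *safe* if its output has a stable configuration.

**Theorem 3.** *In both settings, the following holds on significant pairs.*

1. *If a local Pareto rule is safe on all composite marks, there are weights $\lambda_j\ge0$ with sum $1$, common to all peers, such that $p$ prefers $q$ to $r$ whenever $\lambda\cdot m(p,q)<\lambda\cdot m(p,r)$.*
2. *If a local Pareto rule is safe on all acyclic marks, or a Pareto list rule is safe on all acyclic instances, then all peers obey one and the same criterion.*

Weighted sums, with ties broken by the default order, are safe on composite marks: adding $v(p)$ to row $p$ makes a composite matrix symmetric without changing any comparison. Part 1 is thus a converse to [1, Theorem 2].

*Proof.* A peer can follow at most one scale on significant pairs. Indeed, distinct scales order some two vectors in opposite ways, and any two vectors can be given to a significant pair.

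For part 1, let $\prec$ be the scale given by Theorem 1 or 2, and let $\tau$ be a translation of $\mathbb R^k$. Modify the rule by letting one peer $p_0$ first apply $\tau$ to all its vectors. Adding a constant $a(p)$ to each row $p$ of a symmetric matrix gives a composite matrix, because
$$a(p)=\big(a(p)+a(q)\big)-a(q).$$
So the modified rule is Pareto and safe on symmetric marks, and it follows a scale. The unchanged peers show that this scale is $\prec$. The peer $p_0$ shows that it is the preimage of $\prec$ under $\tau$. Hence $\prec$ is invariant under translations.

Let $U=\{z:0\prec z\}$ and $\lambda(z)=\sup\{t:z-t\in U\}$. Then
$$\min_jz_j\le\lambda(z)\le\max_jz_j,$$
and $U=\{\lambda>0\}$ by openness and transitivity. Transitivity also makes $\lambda$ superadditive.

By (1), for all $z$ and $\varepsilon>0$, one of $z+\varepsilon$ and $-z+\varepsilon$ lies in $U$. Applying this to $z-t$ with $t>\lambda(z)+\varepsilon$ gives $\lambda(-z)\ge-\lambda(z)$. So $\lambda$ is odd and additive. Being locally bounded, it is linear. The displayed bounds show that its coefficients are nonnegative and have sum $1$.

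For part 2, we regard a list rule as a rule on marks, with ties in its input broken by the default order. In both cases, the argument above applies to translations, and also to the map $\tau$ that doubles one coordinate, since neither changes a comparison made by $p_0$. So $U=\{\lambda>0\}$ is invariant under doubling a coordinate.

Suppose $\lambda_i,\lambda_j>0$ with $i\ne j$. Take $z$ with $\lambda_iz_i=3$, $\lambda_jz_j=-2$ and all other coordinates zero. Then $z\in U$, but doubling $z_j$ takes it out of $U$. So only one weight is positive. ∎

## 6 Random instances and communication

### 6.1 Random symmetric marks

The inputs used so far were tailored to the rule. Now let $G$ be complete, and give the edges independent uniform vectors in $[0,1]^k$. Each criterion is then a random acyclic system in the sense of [5].

A list rule is *anonymous* if all peers use the same function and this function commutes with renaming the neighbors. It is *$\varepsilon$-mixing* if, for every criterion, the merged list agrees with that criterion on a given pair with probability between $\varepsilon$ and $1-\varepsilon$. The Pareto condition is not needed here.

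**Theorem 4.** *For all $k\ge2$ and $\varepsilon>0$ there is $c>0$ such that every anonymous $\varepsilon$-mixing list rule creates at least $cn^2$ cyclic triangles on average, and gives an acyclic instance with probability at most $1/(c\sqrt n)$. The order $n^2$ is attained by sorting by the sum of ranks, with ties broken by the first criterion.*

Under independence, a given triangle would be cyclic with probability bounded away from zero [10, 11]. Ranks lower this probability to order $1/n$, because they reveal the marks up to about $n^{-1/2}$. The next lemma shows that no anonymous mixing rule does better.

Let $F$ be the indicator that $p$ prefers $q$ to $r$. Let $g(x,y)$ be its expectation given $m(p,q)=x$ and $m(p,r)=y$. By anonymity, $g$ does not depend on $p,q,r$, and $g(y,x)=1-g(x,y)$. Given the vectors $x,y,z$ of a triangle, its three peers decide independently, because their other edges are distinct. So the triangle is cyclic with conditional probability
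$$\pi(x,y,z)=g(x,y)g(y,z)g(z,x)+g(y,x)g(z,y)g(x,z).$$
Put $\theta=\min(\varepsilon,6^{-k})/20$, and call the triangle *risky* if $\pi(x,y,z)\ge\theta^2$.

**Lemma 5.** *A triangle is risky with probability at least $c'/n$, where $c'>0$ depends only on $k$ and $\varepsilon$.*

*Proof.* Constants $C$ depend only on $k$. Let $Z=\{\theta\le g\le1-\theta\}\subseteq[0,1]^{2k}$, and let $\zeta$ be its measure. We show that if $\zeta$ is small, then $F$ is nearly a function of the sign pattern $\sigma\in\{\pm1\}^k$ of $x-y$.

The pairs with pattern $\sigma$ form a convex domain $\Omega_\sigma$. Let $d$ denote the distance to its boundary. For each $j$, the points $x_j,y_j$ cut $[0,1]$ into three intervals, each of length at least $d$. The numbers of other neighbors whose marks fall in these intervals are multinomial. Given $\sigma$ and these numbers, the law of the lists does not depend on $(x,y)$.

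Differentiate the log-likelihood with respect to the endpoint between two intervals of lengths $\alpha,\beta$, containing $N_\alpha,N_\beta$ marks. The result is $N_\alpha/\alpha-N_\beta/\beta$, which has mean $0$ and variance $(n-3)(1/\alpha+1/\beta)$. By Cauchy–Schwarz,
$$|\nabla g|\le C\sqrt{n/d}.$$
Let $\varphi=\chi(g)$, where $\chi$ is smooth, equals $0$ on $[0,\theta]$, equals $1$ on $[1-\theta,1]$, and satisfies $0\le\chi'\le2$. Then $|\nabla\varphi|\le C\sqrt{n/d}\;\mathbf 1_Z$ and $\mathbb E|F-\varphi|\le\theta+\zeta$.

We use a weighted Poincaré inequality of the type proved in [15]: for some constant $c_\sigma$,
$$\int_{\Omega_\sigma}|\varphi-c_\sigma|\le C\int_{\Omega_\sigma}d\,|\nabla\varphi|.$$
To see it, take $u$ uniform in $\Omega_\sigma$ and, independently, $v$ uniform in a fixed closed ball in its interior. The point $(1-t)u+tv$ has density at most $C$, and is at distance at least $t/C$ from the boundary. Bounding $|\varphi(u)-\varphi(v)|$ by integration along the segment gives the inequality, with $c_\sigma=\mathbb E\varphi(v)$.

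Round $c_\sigma$ to $h(\sigma)\in\{0,1\}$. Since $|F-h(\sigma)|\le2|F-c_\sigma|$, we obtain
$$\mathbb P\big(F\ne h(\sigma)\big)\le2\theta+C_0\sqrt n\,\zeta,$$
where $C_0$ depends only on $k$.

Suppose first that $C_0\sqrt n\,\zeta\ge\theta$. By Cauchy–Schwarz, $(x,y)$ and $(x,z)$ both lie in $Z$ with probability at least $\zeta^2\ge\theta^2/(C_0^2n)$. In that event $\pi\ge\theta^2\big(g(y,z)+g(z,y)\big)=\theta^2$, as required.

Otherwise $\mathbb P(F\ne h(\sigma))\le3\theta<\varepsilon$, so $h$ is neither a criterion nor the reverse of one. Put $f=2h-1$. By Kalai's formula [10], $h$ takes the same value on the patterns of $(x,y)$, $(y,z)$ and $(z,x)$ with probability
$$\frac14+\frac34\sum_{A\subseteq\{1,\dots,k\}}\Big(-\frac13\Big)^{|A|}\hat f(A)^2.$$
This vanishes only if all the Fourier weight is on singletons, that is, if $f=\pm\sigma_j$ for some $j$. It is a multiple of $6^{-k}$, so here it is at least $6^{-k}$. Hence $\mathbb E\pi\ge6^{-k}-9\theta\ge6^{-k}/2$, and the triangle is risky with probability at least $6^{-k}/4$. ∎

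*Proof of Theorem 4.* The bound on the average follows directly from Lemma 5.

For the probability bound we may assume that $n$ is large. Form $\ell=\lfloor\sqrt n\rfloor$ disjoint groups of $\ell$ peers. Let $A_i$ be the indicator that group $i$ contains a cyclic triangle.

A Latin square provides $\lfloor\ell/3\rfloor^2$ edge-disjoint triangles in a group. The number of risky ones is binomial, and by Lemma 5 its mean $\mu$ is bounded below by a positive constant. The number $X$ of those that are both risky and cyclic satisfies $\mathbb EX\ge\theta^2\mu$ and $\mathbb EX^2\le\mu+\mu^2$. Hence
$$\mathbb EA_i\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{\theta^4\mu}{1+\mu}\ge c''>0.$$

Let $W_{ij}$ be the marks between groups $i$ and $j$, and put $v_{ij}=\operatorname{Var}\mathbb E[A_i\mid W_{ij}]$. Given $W_{ij}$, the variables $A_i$ and $A_j$ are independent. So $\operatorname{Cov}(A_i,A_j)\le(v_{ij}+v_{ji})/2$. For fixed $i$ the $W_{ij}$ are independent, so Bessel's inequality gives $\sum_{j\ne i}v_{ij}\le\operatorname{Var}A_i$. Therefore $\operatorname{Var}\sum_iA_i\le2\sum_i\mathbb EA_i$. By Chebyshev's inequality, all the $A_i$ vanish with probability at most $2/(c''\ell)$.

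Finally, consider the sum of ranks. On a triangle, let $\xi$ be the largest of the six gaps between a rank sum divided by $n$ and the corresponding sum of marks. Given $x,y,z$, Hoeffding's inequality yields $\mathbb P(\xi\ge t)\le Ce^{-nt^2/C}$. If the triangle is cyclic, its three sums of marks lie within $4\xi$ of one another. These sums are independent and have bounded densities, so this has probability $O(1/n)$. The same estimate shows that, on a given pair, the rule agrees with the sum of marks with probability tending to $1$. It is thus $\varepsilon$-mixing for some fixed $\varepsilon>0$ and all large $n$. ∎

### 6.2 Merging with communication

In a *$\rho$-round rule*, the merged list of a peer is a deterministic function of the lists of all peers within distance $\rho$. Peers may know $G$, and messages are unbounded. The rule is *impartial* if permuting the $k$ input instances does not change the output.

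**Theorem 5.** *Let $G$ be $(4k-2)$-connected, with diameter $D\ge4$. An impartial Pareto rule that turns any $k$ acyclic instances into an acyclic instance needs at least $(D-1)/2$ rounds. Such a rule exists with $D$ rounds.*

*Proof.* After $D$ rounds, every peer knows the whole input. It can run a fixed deterministic version of Algorithm 1 of [1] on each instance, add the resulting symmetric marks, and break ties by the default order.

For the lower bound, suppose that a rule uses $\rho$ rounds with $D\ge2\rho+2$. Take $p,q$ at distance $D$. By Menger's theorem they are joined by $4k-2$ internally disjoint paths. Direct $2k-1$ of them toward $p$, and call them rows. Direct the others toward $q$, and call them columns. On each path choose a *switch*, a peer at distance more than $\rho$ from both $p$ and $q$.

We use the following inputs.

- Every peer ranks its path edges first, and then its other edges in the default order.
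- An interior peer of a path prefers its successor to its predecessor for all criteria. We may *close* a path by reversing this preference at its switch.
- The peers $p$ and $q$ order the paths freely, for each criterion.

In a preference cycle, a path edge can only be followed by a path edge, and the other edges alone form no preference cycle. A closed path cannot be used in either direction. So an input instance is cyclic exactly when, for some open row $i$ and open column $j$, peer $p$ prefers $j$ to $i$ and peer $q$ prefers $i$ to $j$.

In particular, with all paths closed, all orders at $p$ and $q$ are valid inputs. Neither of these peers sees the other or a switch, so the output of each depends only on its own $k$ orders.

Call a cell $(i,j)$ *weak at $p$* if, for some orders at $p$, exactly one criterion prefers $j$ to $i$ and the output does so too. Among any $k$ cells $(i_1,j_1),\dots,(i_k,j_k)$ in distinct rows and columns, one is weak. To see this we use a cyclic profile, as in the study of vetoes [16]. Let criterion $c$ begin with
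$$j_c,\ i_{c+1},\ j_{c+1},\ \dots,\ i_{c-1},\ j_{c-1},\ i_c,$$
with indices modulo $k$. By the Pareto condition, the output ranks $j_c$ before $i_{c+1}$ for every $c$. So it ranks $j_c$ before $i_c$ for some $c$, and only criterion $c$ agrees.

By König's theorem, the cells that are not weak at $p$ are covered by $k-1$ lines (rows or columns). The same holds at $q$, with the roles of $i$ and $j$ exchanged. These $2k-2$ lines miss some cell $(i,j)$, which is thus weak at both peers.

Take witnessing orders at $p$ and at $q$. By impartiality, we may permute those of $p$ so that the two lone criteria are different. Open the paths $i$ and $j$ only. All $k$ inputs are acyclic. In the output, $p$ prefers $j$ to $i$, $q$ prefers $i$ to $j$, and the interior peers keep their unanimous preferences. This is a preference cycle. ∎

## 7 Discussion and future work

*Protocol design.* When stability must be guaranteed, the trade-off between criteria cannot be left to individual clients, at least in the settings above. What a peer knows about its marks determines the available formulas. With symmetric marks, any common scale works. If the rule must tolerate an unknown offset in each row, only weighted sums remain. With ranks alone, only a single criterion remains. In particular, a peer with composite marks regains the nonlinear formulas if it also uses its own value $v(p)$, since $m(p,q)+v(p)$ is symmetric.

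*Other acceptance graphs.* Some hypothesis on $G$ is necessary. On a tree every instance is acyclic, and on a bipartite graph every instance has a stable matching [14]. We do not know the analogue of Theorem 2 for general non-bipartite graphs or unequal quotas. We also do not know the least connectivity for which Theorem 5 holds.

*Random inputs.* Theorem 4 produces preference cycles, but these need not destroy stability. It would be interesting to know how often the sum of ranks leaves a stable configuration on random inputs.

## 8 Conclusion

On 2-connected graphs, local Pareto merging preserves acyclicity only through a scale shared by all peers. On complete graphs with $n\ge9b$, the same is required for stability, apart from two explicit changes to the lists. For composite marks this scale is a linear combination, as proposed in [1]. For lists, deterministic impartial Pareto merging on $(4k-2)$-connected graphs needs communication across the network to preserve acyclicity.
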